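# Influence Maximization Without Symmetry: One Trial Seed Is Exponentially Weaker Than Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of choosing $k$ seeds in an unknown independent cascade network after small trials that reveal only which nodes end up active. With symmetric influence probabilities, polynomially many single-seed trials are known to suffice. We show that this fails without symmetry. On acyclic networks with $n$ nodes, beating the trivial approximation ratio $1/k$ takes $2^{\Omega(n)}$ single-seed trials. It takes $2^{n^{\Omega(1)}}$ trials even when opposite probabilities agree within a factor $1+n^{-\Omega(1)}$. On general networks, exact knowledge of all pairwise activation probabilities cannot beat $1/k$. We also show that a second seed removes the exponential obstruction. If symmetry is required only on directed cycles, then $n^{O(\log n)}$ trials with at most two seeds suffice to learn the cascade distribution of every seed set, of every size.**

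***Index Terms*—influence maximization, online learning, directed networks, sample complexity**

## I. Introduction

Influence maximization asks for $k$ nodes whose activation spreads furthest through a network [1]. When the network is unknown, a decision-maker can explore with small trials before committing to a large campaign. Often a trial reveals only who was eventually influenced, and not when or by whom.

Bayiz and Topcu [2] study the smallest such trials. They activate one seed per round, and each node counts its own activations. Symmetric influence probabilities make these counts estimates of influence. They leave the relaxation of symmetry as future work.

For $k=1$, polynomially many trials suffice on any network, because every node can be tried. For larger $k$, the decision-maker must predict how the cascades of seeds overlap without ever trying those seeds together. Symmetry makes this possible [3], [4]. We ask what remains possible without it, and obtain two answers.

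1. **One seed is not enough** (Theorem 6). The best single node already achieves a $1/k$ fraction of the optimum. Improving on this takes exponentially many single-seed trials, even with adaptive choices, global observation and unlimited computation. An inverse-polynomial amount of asymmetry already forces $2^{n^{\Omega(1)}}$ trials.
2. **Two seeds are enough** (Theorem 3). Suppose that symmetry holds on the arcs that lie on directed cycles, while all other arcs are arbitrary. Then quasi-polynomially many two-seed trials suffice for all budgets $k$ at once. We need no bounds on degrees or probabilities.

The second result covers the acyclic networks used in the first, so the two results separate one seed from two on the same class. We do not know whether the second result holds with polynomially many trials, or with asymmetric cycles.

Section II reviews earlier work, and Section III states the problem. Section IV presents the algorithm and Section V the lower bounds. Section VI concludes, and the appendices contain the longer proofs.

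## II. Related Work

Borgs et al. [3] solve the offline problem by sampling the set of nodes that can reach a random node. Under symmetry, a single-seed cascade has exactly this distribution. Eckles et al. [4] study seeding from such samples and other costly queries. For directed networks, Vaswani et al. [5] learn the probability that each node activates each other node. They then maximize a surrogate that can lose a factor $k$. Theorem 6(c) shows that no other use of these probabilities avoids that loss.

Online algorithms for directed networks typically try full-size seed sets, observing edges [6], activation times [7] or total rewards [8]. Activation times also permit estimating the network directly [9], [10]. Without times, recovery guarantees are known for trees and for bounded-degree graphs [11], [12]. Narasimhan et al. [13] learn influence from final sets when training and test seeds have the same distribution. Our test sets are larger than every training set.

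For general set systems, such extrapolation from pairs is impossible. Linial and Nisan [14] show that pairwise intersections determine the size of a union of $k$ sets only up to a factor of order $k$. Balkanski et al. [15] prove related barriers to optimization from samples. These barriers do not transfer directly to cascades, where every intermediate node can itself be seeded. To our knowledge, both sides of our separation are new.

Several of our tools are classical:

- Lemma 1 adapts Wilkinson's determinant argument for pivot growth in Gaussian elimination [16].
- The update rule follows the GLM-tron [17], and its analysis follows [18].
- Step 2 of Appendix A uses the Hessian identity behind the concavity of expected matroid rank under Poisson rounding [19].
- The lower bounds use the exponential growth of Möbius functions of layered orders [20], and probability amplification by series-parallel networks [21], [22].

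## III. Preliminaries and Problem Statement

### A. Network Model

A network $\mathcal G=(V,\mathcal P)$ has $n\ge2$ nodes. Each ordered pair $(a,b)$ is independently *live* with probability $\mathcal P(a,b)$. The pair is an *arc* if this probability is positive, and a *sure arc* if it is one. The independent cascade from a seed set $S$ ends in the set $\sigma(S)$ of nodes reachable from $S$ along live arcs [1]. We write

$$f(S)=\mathbb E|\sigma(S)|,\qquad \mathrm{OPT}_k=\max_{|S|\le k}f(S).$$

Let $\phi(z)=1-e^{-z}$. An arc has *weight* $\beta$ if its probability is $\phi(\beta)$. A set of arcs of total weight $z$ therefore contains a live arc with probability $\phi(z)$. For a function $x$ and a set $D$, we write $x(D)=\sum_{a\in D}x(a)$. The total variation distance between two laws is $d_{\rm TV}$.

### B. Problem Formulation

A *$j$-seed algorithm* runs for $T$ rounds. In round $t$ it chooses a set $S_t$ of at most $j$ nodes, possibly adaptively and at random. It then observes the indicator $L_t$ of an independent sample of $\sigma(S_t)$. Finally it outputs a set $\hat S$ of at most $k$ nodes. Its *ratio* on $\mathcal G$ is $\mathbb Ef(\hat S)/\mathrm{OPT}_k$.

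Since $f(S)\le\sum_{s\in S}f(\{s\})$, the best single node has ratio at least $1/k$.

**Problem 1.** *Determine how many rounds a $j$-seed algorithm needs to beat the ratio $1/k$, and how many it needs to approach the ratio $1$.*

The guarantees of [2] require $\mathcal P(a,b)=\mathcal P(b,a)$ for all pairs. We use a weaker condition.

**Assumption 1.** *Every arc $(a,b)$ that lies on a directed cycle satisfies $\mathcal P(a,b)=\mathcal P(b,a)$.*

This covers all symmetric networks, all acyclic networks, and all hierarchies of symmetric communities joined by one-way arcs. The algorithm is not told the arcs or the hierarchy.

## IV. Influence Maximization With Two Trial Seeds

Algorithm 1 first divides the nodes into an ordered list of *blocks*. A pair $(a,b)$ is *forward* if the block of $a$ strictly precedes that of $b$. The algorithm then learns a weight $X_{a,b}$ for each pair inside a block and for each forward pair.

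Inside a block, $X_{a,b}$ and $X_{b,a}$ are one variable. To *sample clusters*, we keep each unordered pair inside a block independently with probability $\phi(X_{a,b})$ and take connected components. We write $X(A,C)$ for the sum of $X_{a,b}$ over forward pairs with $a\in A$ and $b\in C$.

**Algorithm 1** Learning from small trials

```
Input: phase length m, number j ∈ {1,2} of trial seeds.
Initialize B = ln m, η = B/√m, and all X[a,b] = 0.
UPDATE(a,b): add η(L(b) − L'(b)) to X[a,b], then clip to [0,B].

Phase 1. Seed every node alone m times.
  Draw an arrow a → b if seed a ever activated b.
  The blocks are the strongly connected components of the
  arrows, in topological order.

Phase 2. Repeat m times:
  Seed a uniformly random node s and observe L.
  Sample clusters. Let L' indicate the cluster of s.
  For each b ≠ s in the block of s, UPDATE(s,b).
Reset X to its value before a uniformly random round of Phase 2.

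Phase 3. Repeat m times:
  Seed j independent uniform nodes and observe L.
  Let A be the active set. Sample clusters.
  On each cluster containing a seed, set L' = 1.
  On each other cluster C, set L' = 1 with probability
  φ(X(A,C)), and L' = 0 otherwise.
  For each forward pair (a,b) with a ∈ A, UPDATE(a,b).
Reset X to its value before a uniformly random round of Phase 3.

Output the network with weights X.
```

As in [2], the nodes can perform their updates in parallel. Unlike in [2], a node also uses the final states of earlier nodes and a simulation of its block.

Phase 3 fits the model only on active sets generated by $j$ seeds. The next lemma is the reason that this fit extends to larger sets. In a partial order, let ${\downarrow}s=\{a:a\preceq s\}$. Define

$$\Gamma_1=2^n,\qquad \Gamma_2=3n^{3\lceil\log_2n\rceil+1}.$$

**Lemma 1.** *Let $U$ be a partially ordered set with at most $n$ elements, and let $x:U\to\mathbb R$, $\xi>0$ and $j\in\{1,2\}$. Suppose $|x(D)|\le\xi$ whenever $D$ is a union of at most $j$ sets ${\downarrow}s$. Then $\sum_a|x(a)|\le\Gamma_j\xi$.*

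*Proof.* For $j=1$, we have $|x(s)|\le\xi+\sum_{a\prec s}|x(a)|$. Induction along a linear extension bounds the total by $(2^n-1)\xi$.

For $j=2$, inclusion–exclusion gives $|x({\downarrow}s\cap{\downarrow}s')|\le3\xi$ for all $s,s'$. For $t\ge3\xi$, let $U_t=\{a:|x(a)|>t\}$, and suppose this set is nonempty. Define matrices indexed by $U_t$ by $Z_{sa}=\mathbf 1[a\preceq s]$ and $Y=\operatorname{diag}(x(a))$. In a linear extension, $Z$ is triangular with unit diagonal. Moreover,

$$|(ZYZ^\top)_{ss'}|=|x({\downarrow}s\cap{\downarrow}s'\cap U_t)|\le3\xi+(n-1)t\le nt.$$

Hadamard's inequality gives

$$\prod_{a\in U_t}|x(a)|=|\det(ZYZ^\top)|\le(n^{3/2}t)^{|U_t|}.$$

The product strictly exceeds $t^{|U_t|}n^{3|U_{n^3t}|}$. Hence $|U_{n^3t}|<|U_t|/2$. Starting from $t=3\xi$, the set becomes empty within $\lceil\log_2n\rceil$ such steps. Thus $|x(a)|\le3\xi n^{3\lceil\log_2n\rceil}$ for every $a$, and summing proves the claim. □

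Trials measure probabilities rather than weights. This costs only a factor of two, however large the weights are.

**Lemma 2.** *Let $U$ and $j$ be as above, and let $w,w':U\to[0,\infty)$. Put $\Delta(D)=\phi(w(D))-\phi(w'(D))$. If $|\Delta(D)|\le\xi$ for all unions $D$ of at most $j$ sets ${\downarrow}s$, then $|\Delta(U)|\le2\Gamma_j\xi$.*

*Proof.* We may assume $\xi>0$. Let $x=w-w'$ and $\gamma=\max(e^{-w(U)},e^{-w'(U)})$. Then

$$|\Delta(U)|\le\gamma\min(1,|x(U)|),$$

which settles the case $\gamma\le2\xi$.

Otherwise, take any union $D$ from the hypothesis. One of $e^{-w(D)}$ and $e^{-w'(D)}$ is at least $\gamma$, so both are at least $\gamma/2$. Taking logarithms gives $|x(D)|\le2\xi/\gamma$. Lemma 1 now gives $|x(U)|\le2\Gamma_j\xi/\gamma$. □

**Theorem 3.** *Suppose Assumption 1 holds and $m\ge4n^4$. Algorithm 1 uses $(n+2)m$ rounds. The cascade $\hat\sigma$ of its output network satisfies*

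$$\mathbb E\max_{S\subseteq V}d_{\rm TV}\big(\sigma(S),\hat\sigma(S)\big)\le8n^5\,\Gamma_j\,m^{-1/8}\ln m.\tag{1}$$

The proof is in Appendix A. It applies Lemma 2 to the reachability order of each realization of the live arcs. The algorithm never needs to observe that order.

**Corollary 4.** *Under Assumption 1, ratio $1-\varepsilon$ is attainable for all budgets $k$ from the same $n^{O(\log n)}\varepsilon^{-O(1)}$ two-seed trials. Ratio $1-1/e-\varepsilon$ is attainable with total running time of this order. With single-seed trials, $2^{O(n)}\varepsilon^{-O(1)}$ rounds suffice.*

*Proof.* Choose $m=(n\Gamma_j/\varepsilon)^{O(1)}$ so that (1) is at most $\varepsilon/(4n)$. The maximum error in the learned influence function then has expectation at most $\varepsilon/4\le\varepsilon\,\mathrm{OPT}_k/4$. Optimize the learned function exhaustively, or with the algorithm of [3] at accuracy $\varepsilon/2$. □

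## V. The Limits of One Trial Seed

The lower bounds hide a large amount of weight from every single seed.

**Definition 1.** *A switch is a network $H$ with two nonnegative node weightings $w^{\rm on}$ and $w^{\rm off}$. Its baseline is $\lambda=w^{\rm off}(H)$, its gap is $\mu=w^{\rm on}(H)-\lambda$, and its leakage is*

$$\zeta=\max_{s\in H}\left|\mathbb Ee^{-w^{\rm on}(\sigma(s))}-\mathbb Ee^{-w^{\rm off}(\sigma(s))}\right|.$$

**Lemma 5.** *Let $\rho,\mu_0\in(0,1]$.*

*(a) For every integer $\ell\ge2$, there is an acyclic switch with only sure arcs and $O(\ell+1/\rho)$ nodes such that $\mu=\mu_0$, $\lambda\le\rho\mu$ and $\zeta\le2^{-\ell}$.*

*(b) There is a switch with $0<\mu\le\mu_0$, $\lambda\le\rho\mu$ and $\zeta=0$.*

*Proof.* Part (b) is proved in Appendix B. For (a), take layers $V_1,\dots,V_\ell$ of three nodes each, and a layer $V_{\ell+1}$ of $W=1+\lceil3/\rho\rceil$ nodes. Give every node sure arcs to all nodes of the preceding layer. Thus $\sigma(s)$ consists of $s$ and all lower layers. Put

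$$y_i=-\frac{\mu_0}{W-1}(-2)^{i-\ell},\qquad1\le i\le\ell.$$

Let $x=y_1/3$ on $V_1$, and $x=-y_{i-1}$ on $V_i$ for $i\ge2$. By induction, the first $i\le\ell$ layers have total $y_i$. Hence $x(\sigma(s))=0$ for $s\notin V_1$, while $|x(\sigma(s))|\le2^{-\ell}$ for $s\in V_1$. The total over all layers is $(1-W)y_\ell=\mu_0$.

Let $w^{\rm on}$ and $w^{\rm off}$ be the positive and negative parts of $x$. The leakage is at most $2^{-\ell}$ because $e^{-z}$ is 1-Lipschitz on $[0,\infty)$. The top layer is positive, so

$$\lambda\le|y_1|+3\sum_{i<\ell}|y_i|\le3|y_\ell|\le\rho\mu_0.\qquad\square$$

**Theorem 6.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$.*

*(a) There is $c=c(k,\varepsilon)>0$ such that, for all large $n$, every single-seed algorithm with $T\le2^{cn}$ has ratio at most $(1+\varepsilon)/k$ on some acyclic network with $n$ nodes.*

*(b) There is an absolute constant $c_0>0$ such that, for all large $n$, every single-seed algorithm with $T\le2^{n^{c_0}}$ has ratio at most $(1+\varepsilon)/k$ on some $n$-node network satisfying*

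$$\mathcal P(a,b)\le(1+n^{-c_0})\,\mathcal P(b,a)\quad\text{for all }a,b.$$

*(c) There is a finite family of networks on the same nodes, all with the same matrix $[\mathbb P(b\in\sigma(a))]_{a,b}$, such that every distribution over sets of at most $k$ seeds has ratio at most $(1+\varepsilon)/k$ on some member.*

*Proof.* We prove (a) and (c) here, and (b) in Appendix C. Put $\alpha=\varepsilon/10$ and $g=\lceil k/\alpha\rceil$. Take a switch from Lemma 5 with $\mu_0=\alpha/k$ and $\rho=\alpha/g$.

*Construction.* Take disjoint groups $Q_1,\dots,Q_g$ of $k$ *candidates* each, and $M=\lceil k/(\alpha\mu)\rceil$ disjoint *cells*. Each cell contains:

- copies $H_1,\dots,H_g$ of the switch;
- a *proxy* for each candidate, with a sure arc from the candidate to its proxy;
- a *target* with sure arcs to $N$ *followers*.

Here $N$ is the number of non-follower nodes in the whole network. The proxy of a candidate in $Q_i$ has sure arcs to all nodes of all switches in its cell except $H_i$.

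We define networks $\mathcal G_1,\dots,\mathcal G_g$. In $\mathcal G_r$, every copy of $H_r$ is on and all other switches are off. Proxies of $Q_r$ have weight $\mu$, and all other proxies have weight zero. Each node of positive weight has an arc of that weight to the target of its cell.

*Good seed sets must meet $Q_r$.* Let $f_r$ be the influence function of $\mathcal G_r$, and let $|S|\le k$. At most $k$ cells contain a seed. In any other cell, the active nodes have total weight at most $g\lambda+\mu+\mu|S\cap Q_r|$. Using $\phi(z)\le z$, $M\mu\ge k/\alpha$ and $g\lambda\le\alpha\mu$, we get

$$\begin{aligned}f_r(S)&\le N+kN+NM(g\lambda+\mu+\mu|S\cap Q_r|)\\&\le NM\mu\,(1+3\alpha+|S\cap Q_r|).\end{aligned}\tag{2}$$

On the other hand,

$$f_r(Q_r)\ge NM\phi(k\mu)\ge(1-\alpha)kNM\mu.\tag{3}$$

Thus, if $\mathbb E|\hat S\cap Q_r|\le2\alpha$ on $\mathcal G_r$, the ratio is at most $(1+5\alpha)/((1-\alpha)k)\le(1+\varepsilon)/k$.

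*A single seed reveals little about $r$.* Only the arcs into targets depend on $r$. There are three kinds of seed.

- A candidate or proxy activates total weight exactly $(g-1)\lambda+\mu$ in each cell it reaches. For group $Q_r$, the term $\mu$ comes from the proxy. For any other group, it comes from $H_r$.
- A switch node can activate only the target of its own cell. The probability that it does so varies by at most $\zeta$ with $r$.
- A target or follower produces a cascade that does not depend on $r$.

For (c), use Lemma 5(b). All pairwise activation probabilities then agree. Since $\sum_r|\hat S\cap Q_r|\le k$, any distribution of $\hat S$ has $\mathbb E|\hat S\cap Q_r|\le\alpha$ for some $r$.

For (a), use Lemma 5(a). The networks are acyclic, and the active switch nodes are determined by the seed. The laws of the entire observation in one round therefore differ by at most $2^{-\ell}$. By coupling round by round, the laws of the transcript differ by at most $T2^{-\ell}$.

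Choose $r$ such that $\mathbb E|\hat S\cap Q_r|\le\alpha$ when the algorithm runs on $\mathcal G_1$. On $\mathcal G_r$, this expectation is at most $\alpha+kT2^{-\ell}$, which is at most $2\alpha$ for $T\le\alpha2^\ell/k$. The construction has $O_{k,\varepsilon}(\ell)$ nodes. Padding with isolated nodes gives every large $n$. It preserves (2), since an isolated seed can be charged to the term $kN$. □

By Theorem 6(a) and Corollary 4, attaining any fixed ratio strictly between $1/k$ and $1$ under Assumption 1 takes $2^{\Theta(n)}$ rounds with one seed. With two seeds it takes at most $2^{O(\log^2n)}$ rounds.

## VI. Conclusion and Future Work

We studied what small trials reveal about large campaigns in asymmetric networks. Single-seed trials lose the full factor $k$ unless there are exponentially many of them, and even slight asymmetry rules out a polynomial number. A second seed gives near-optimal solutions after quasi-polynomially many trials whenever the asymmetric arcs avoid cycles.

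Three questions remain. Can Assumption 1 be removed from Theorem 3? Do the individual activation frequencies in two-seed trials suffice, without joint observations? Can the number of trials be made polynomial?

Improving $\Gamma_2$ to a polynomial would settle the last question. It would also bound the Möbius function of a finite lattice polynomially in its size, since that function, based at the least element, satisfies the hypothesis of Lemma 1 with $\xi=1$. The largest possible size of this function is a question recorded in [20, Ch. 3].

## Appendix A: Proof of Theorem 3

Phases 2 and 3 each update $d\le n^2$ variables by $X_{t+1}=\operatorname{clip}(X_t-\eta G_t)$, where $G_t\in[-1,1]^d$. For any $\beta\in[0,B]^d$,

$$\|X_{t+1}-\beta\|^2\le\|X_t-\beta\|^2-2\eta\langle G_t,X_t-\beta\rangle+\eta^2d.$$

Suppose the conditional mean of $G_t$ is within $\kappa$ of $F(X_t)$ in every coordinate. Summing over $t$ shows that the randomly selected iterate $X$ satisfies

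$$\mathbb E\langle F(X),X-\beta\rangle\le n^2B(m^{-1/2}+\kappa).\tag{4}$$

We apply (4) to each phase, conditionally on the earlier phases.

*Step 1: The blocks.* Every arrow corresponds to a path in $\mathcal G$. Each block therefore lies in a strongly connected component of $\mathcal G$, and is symmetric by Assumption 1.

Form $\mathcal G^\circ$ by deleting all arcs from later to earlier blocks and capping all weights at $B$. Let $\beta$ be its weights, and let $\kappa_0$ be the total change in arc probabilities. An arc of probability $p$ is deleted only if it is not an arrow, which has probability at most $(1-p)^m$. We have $p(1-p)^m\le1/m$, and capping changes each probability by at most $1/m$. Hence

$$\mathbb E\kappa_0\le2n^2/m\le m^{-1/2}.$$

For every seed set, the cascade laws of $\mathcal G$ and $\mathcal G^\circ$ differ by at most $\kappa_0$.

A cascade tests only arcs from active to inactive nodes, so it tests at most one of two opposite arcs. We may therefore use one coin for each unordered pair inside a block. Let $\omega$ be the resulting realization of $\mathcal G^\circ$. It consists of undirected clusters inside blocks, together with live forward arcs. Write $\sigma_\omega$ for reachability in $\omega$.

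*Step 2: The clusters.* Let $\tau_e(X)$ be the probability that the endpoints of a within-block pair $e$ share a cluster under weights $X$. In Phase 2, (4) applies with $F=\frac2n(\tau(X)-\tau(\beta))$ and $\kappa=\kappa_0$. Thus

$$\mathcal D:=\langle\tau(X)-\tau(\beta),X-\beta\rangle\quad\text{satisfies}\quad\mathbb E\mathcal D\le n^3Bm^{-1/2}.$$

Put $v=X-\beta$ on within-block pairs, and let $\mathbb E_u$ refer to the cluster partition $\Pi$ under weights $\beta+uv$. For any function $h$ of $\Pi$, the derivative of its mean in the weight of $e$ equals the mean change in $h$ when $e$ is made live. Therefore

$$\frac d{du}\mathbb E_uh=\mathbb E_u\sum_{\{C,C'\}}v(C,C')\,[h(\Pi^{C,C'})-h(\Pi)].$$

Here $\Pi^{C,C'}$ merges the distinct clusters $C$ and $C'$, and $v(C,C')$ sums $v$ over the within-block pairs joining them.

Taking $h$ to be the sum of $v$ over pairs inside clusters gives $\mathcal D=\int_0^1\mathbb E_u\sum v(C,C')^2\,du$. Taking $h$ to be an indicator and applying Cauchy–Schwarz shows that the distance $\kappa_1$ between the learned and true partition laws is at most $n\sqrt{\mathcal D}$. Since $B\ge1$,

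$$\mathbb E\kappa_1\le n^3Bm^{-1/4}.$$

*Step 3: The forward weights.* Define $\beta(A,C)$ over forward pairs, as for $X$, and put

$$\Delta(A,C)=\phi(X(A,C))-\phi(\beta(A,C)).$$

In Phase 3, $G_{a,b}=L(a)(L'(b)-L(b))$. Replace $\mathcal G$ by $\mathcal G^\circ$, and replace the learned partition law by the true one. This changes the mean of each coordinate by at most $2(\kappa_0+\kappa_1)$. Let $F$ be the mean after these replacements.

In $\mathcal G^\circ$, the clusters of a block are independent of the active nodes in earlier blocks. Given both, an unseeded cluster $C$ becomes active with probability $\phi(\beta(A,C))$. For the random trial set $R$, it follows that

$$\langle F(X),X-\beta\rangle=\mathbb E_{R,\omega}\sum_{C:\,C\cap R=\emptyset}(X-\beta)(\sigma_\omega(R),C)\;\Delta(\sigma_\omega(R),C).$$

Each summand is at least $\Delta^2$, because $\phi$ is increasing and 1-Lipschitz. Each nonempty set of at most $j$ nodes is tried with probability at least $n^{-2}$. Define

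$$\Xi(\omega)^2=\sum_{1\le|R|\le j}\ \sum_{C:\,C\cap R=\emptyset}\Delta(\sigma_\omega(R),C)^2.$$

Then (4) gives

$$\mathbb E\,\Xi^2\le n^4B\,(m^{-1/2}+2\mathbb E\kappa_0+2\mathbb E\kappa_1)\le5n^7B^2m^{-1/4}.\tag{5}$$

*Step 4: All seed sets.* Fix $\omega$, any $S\subseteq V$, and a cluster $C$. Let $U$ consist of the clusters in $\sigma_\omega(S)$ whose blocks strictly precede that of $C$. Set $D\preceq D'$ if $D$ is reachable from $D'$. This is a partial order, since live arcs between clusters go forward.

Give $D\in U$ the two weights $X(D,C)$ and $\beta(D,C)$. A union of at most $j$ sets ${\downarrow}D$ is exactly the part of $\sigma_\omega(R)$ in those earlier blocks, where $R$ contains one node from each generating cluster. Such an $R$ is disjoint from $C$. Lemma 2 therefore gives

$$|\Delta(\sigma_\omega(S),C)|\le2\Gamma_j\,\Xi(\omega).$$

Now compare $\mathcal G^\circ$ with the network that has the same within-block weights but forward weights $X$. Use the same clusters in both, and couple their activations block by block. The probability of any disagreement is at most

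$$\mathbb E_\omega\sum_C|\Delta(\sigma_\omega(S),C)|\le2n\Gamma_j\,\mathbb E_\omega\Xi.$$

Consequently, for all $S$ at once,

$$d_{\rm TV}(\sigma(S),\hat\sigma(S))\le\kappa_0+\kappa_1+2n\Gamma_j\,\mathbb E_\omega\Xi.$$

By (5), $\mathbb E\,\Xi\le3n^4Bm^{-1/8}$. Taking expectations proves (1). □

## Appendix B: Proof of Lemma 5(b)

Take layers $V_1,V_2$ of three nodes each, and four more nodes $q_1,q_2,c_1,c_2$. Put in all sure arcs between consecutive sets of the sequence

$$\{q_1,q_2\}\to V_2\to V_1\to\{c_1,c_2\}.$$

Add arcs $c_i\to q_i$ with a probability $p$ to be chosen. The weighting $w^1$ puts $u_1$ on each node of $V_1$ and $u_3$ on each $q_i$. The weighting $w^0$ puts $u_2$ on each node of $V_2$. All other weights are zero.

Consider $e^{-w^0(A)}-e^{-w^1(A)}$ for the possible single-seed cascades $A$. It is zero for $A=\{c_i\}$. Its other values are as follows.

| Cascade | Value |
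|---|---|
| Seed in $V_1$, no $q_i$ active | $d_1=1-e^{-u_1}$ |
| Seed in $V_2$, no $q_i$ active | $d_2=e^{-u_2}-e^{-3u_1}$ |
| Exactly one $q_i$ active | $d_3=e^{-3u_2}-e^{-3u_1-u_3}$ |
| Both $q_i$ active | $d_4=e^{-3u_2}-e^{-3u_1-2u_3}$ |

For small $u_1>0$, define $u_2$ by $d_2=d_1$. Then $u_2=2u_1+O(u_1^2)$.

At $u_3=\frac32(u_2-u_1)$ we have $d_3<d_4=0$, and at $u_3=3(u_2-u_1)$ we have $0=d_3<d_4$. Hence some $u_3$ strictly between these values satisfies $d_3^2=d_1d_4$ and $d_3<0<d_4$. Choose $p\in(0,1)$ with $p/(1-p)=-d_3/d_4$. Then

$$(1-p)d_3+pd_4=0,\qquad(1-p)^2d_1+2p(1-p)d_3+p^2d_4=0.$$

The first identity gives zero leakage at each $q_i$ and each $c_i$. The second gives zero leakage on $V_1\cup V_2$.

As $u_1\to0$, any limit point $z\in[3/2,3]$ of $u_3/u_1$ satisfies $(z-3)^2=2z-3$, so $z=2$. The totals of $w^1$ and $w^0$ are therefore $(7+o(1))u_1$ and $(6+o(1))u_1$. For small $u_1$, their difference $\delta$ is positive, and the total of $w^1$ is at most $8\delta$.

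Add $W=1+\lceil8/\rho\rceil$ new nodes, each with sure arcs to all ten old nodes. Let $w^{\rm off}$ extend $w^1$ by zero. Let $w^{\rm on}$ extend $w^0$ by $\delta$ on each new node. A new node reaches the same total weight in both weightings, so the leakage remains zero. Finally, $\mu=(W-1)\delta$ and $\lambda\le8\delta\le\rho\mu$. Taking $u_1$ small enough ensures $\mu\le\mu_0$. □

## Appendix C: Proof of Theorem 6(b)

*A nearly symmetric diode.* Start with two terminals joined by opposite arcs. Repeatedly form a new network from two parallel branches, each consisting of two copies of the previous network in series. In each direction, one step maps the probability $p$ of a live crossing to

$$h(p)=1-(1-p^2)^2.$$

This map has the fixed point $p_*=(\sqrt5-1)/2$, where $h'(p_*)>1$. It decreases points of $(0,p_*)$ and increases points of $(p_*,1)$. Also, $h(p)\le2p^2$ and $1-h(p)\le4(1-p)^2$.

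Start with forward probability $p_*+1/\ell$ and backward probability $p_*-1/\ell$. After $O(\log\ell)$ steps, both have left a fixed neighborhood of $p_*$. A constant number of further steps brings them within $1/8$ of $1$ and $0$, respectively. Another $O(\log\ell)$ steps brings them within $2^{-2\ell}$.

We call the result a *diode*. It has $\ell^{O(1)}$ nodes and no arc between its terminals. For large $\ell$, its opposite probabilities agree within a factor $1+4/\ell$.

*An intermediate network.* Start from the networks $\mathcal G_r$ of part (a). Make the weighted arcs into targets and the arcs to followers symmetric. Then add a sure arc from each target to every proxy and switch node in its cell, allowing parallel arcs for now.

An active target or follower now activates its whole cell, and nothing outside it. Until that happens, the cell behaves as before. Thus (2), (3) and the one-round distance bound $2^{-\ell}$ remain valid.

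*The final network.* Replace each sure arc, except those between targets and followers, by a diode. Include the diodes' inner nodes in the count that defines $N$. All opposite probabilities now agree within a factor $1+4/\ell$.

There are $O_{k,\varepsilon}(\ell)$ diodes. For large $\ell$, the network therefore has at most $\ell^C$ nodes, with $C$ absolute. Given $n$, take $\ell=\lfloor n^{1/C}\rfloor$ and pad with isolated nodes.

With probability at least $1-2^{-\ell}$, every diode has a forward crossing and no backward crossing. Condition on any such state of the diodes, whose law does not depend on $r$. Reachability among the original nodes is then that of the intermediate network.

A seed inside the diode replacing $(a,b)$ reaches some subset of its terminals. Since $a$ reaches $b$, this seed acts on the original nodes as seed $a$, as seed $b$, or as no seed. The active inner nodes are determined by the diode states, the seed and the active original nodes. Hence the one-round observation laws for different $r$ differ by at most $2^{1-\ell}$.

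Let $\bar Q_r$ consist of $Q_r$ and the inner nodes of the diodes leaving it. These sets are disjoint. For large $n$ we have $n2^{-\ell}\le1\le\alpha NM\mu$ and $2^{-\ell}\le\alpha$, so (2) and (3) become

$$f_r(S)\le NM\mu(1+4\alpha+|S\cap\bar Q_r|),\qquad f_r(Q_r)\ge(1-2\alpha)kNM\mu.$$

If $T\le\alpha2^{\ell-1}/k$, the argument of part (a) gives an $r$ with $\mathbb E|\hat S\cap\bar Q_r|\le2\alpha$ on the $r$-th network. The ratio there is at most

$$\frac{1+6\alpha}{(1-2\alpha)k}\le\frac{1+\varepsilon}k.$$

Taking $c_0=1/(2C)$ completes the proof. □
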